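# An Elementary Proof that Regular Tests Can Be Ignorantly Passed

Claude

*Autonomous unpublished manuscript*

**Abstract**

A forecaster who knows how he will be tested may be able to pass without knowing anything about the data. Olszewski and Sandroni (2008) proved that this is so for every regular test, that is, every test that is unlikely to reject correct forecasts and that ignores predictions about periods after the rejection.

We give a short, self-contained proof of their theorem, with the same hypotheses and the same bound. The forecaster builds a list of theories, each designed for the histories that have rejected its predecessors too often, and then imitates a random draw from the list. The proof uses a rounding inequality, a sum of squares, and a diagonal subsequence. It invokes no minimax theorem and no functional analysis.

## 1. Introduction

A decision maker who pays for forecasts would like to know whether the forecaster understands the process that he is forecasting. Suppose that the decision maker, Alice, announces a test, and that the forecaster, Bob, replies with a theory of an infinite sequence of zeros and ones. Alice watches the sequence and may reject the theory at any finite date.

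Two requirements on her test are natural. First, a correct theory should be rejected with probability at most $\varepsilon$. Second, the test should be *future-independent*: a rejection today should not rest on what the theory predicts for later periods. Olszewski and Sandroni (2008) showed that every such test can be *ignorantly passed*. For any $\delta>0$, Bob can draw his theory at random so that, whatever the data, he is rejected with probability at most $\varepsilon+\delta$.

Their proof sets up an infinite zero-sum game between Bob and Nature. It approximates theories in total variation by theories with discrete forecasts, establishes weak-\* compactness and semicontinuity, and applies Fan's (1953) minimax theorem.

We construct Bob's randomization directly. Each finite history keeps a score of how often it has rejected the theories on Bob's list. The next theory is read off from these scores. Because the test is unlikely to reject the truth, the weighted sum of squared scores rises by at most one at each step. It follows that a history of length $t$ rejects at most
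$$(\varepsilon+\delta)k+2^{t}\sqrt{k}$$
of the first $k$ theories. Future-independence is then used once, to convert these frequencies into probabilities.

Section 2 reviews earlier work. Sections 3 and 4 give the definitions, and section 5 states and discusses the theorem. Section 6 concludes. The complete proof is in section 7.

## 2. Related literature

### 2.1. Testing strategic experts

Foster and Vohra (1998) showed that an uninformed forecaster can be calibrated. Sandroni (2003) used a minimax theorem to extend this conclusion to general finite-horizon tests that accept the truth; see also Olszewski and Sandroni (2009a). Vovk and Shafer (2005) and Shmaya (2008) treat infinite-horizon tests that see only the forecasts made along the realized path. The former use von Neumann's minimax theorem, and the latter uses the determinacy of Blackwell games.

The theorem considered here has an unbounded horizon, and it also lets the test use forecasts at histories that did not occur. The closest work, and the simplest earlier proof of the full statement that we know, is that of Olszewski and Sandroni (2008). We take from them the idea of restricting forecasts to finite grids that become finer over time. Discretized forecasts also appear in Vovk and Shafer (2005) and Shmaya (2008).

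### 2.2. Approachability and regret matching

Our sum of squares is Blackwell's (1956) approachability argument, in the form known as regret matching (Hart and Mas-Colell (2000)), with scores truncated at zero as in Tammelin (2014). Playing best replies against a learning rule is a familiar way to prove the minimax theorem (Freund and Schapire (1999)). One-sided multiplicative comparisons of weights on a tree, as in our lemma 1, are standard in algorithmic information theory (Zvonkin and Levin (1970)). We claim none of these devices, only their combination into the proof below.

Foster (1999) and Lehrer (2001) apply approachability to calibration. There, one step of the procedure produces one period's forecast. Here, one step produces an entire theory, and all steps precede the data.

## 3. Basic Set-Up

We work in the model of Olszewski and Sandroni (2008). Let $S_\infty=\bigcup_{t\ge1}\{0,1\}^t$ be the set of nonempty finite histories, and let $\emptyset$ be the null history. We write $|s|$ for the length of $s$, and $s0$ and $s1$ for its two one-period extensions.

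A *theory* is a function $f:\{\emptyset\}\cup S_\infty\to[0,1]$, where $f(s)$ is the forecast probability that $1$ follows $s$. The set $F$ of theories carries the Borel $\sigma$-algebra of pointwise convergence.

A *test* $T$ assigns to each theory $f$ a set $T(f)\subseteq S_\infty$ of histories at which $f$ is rejected. Rejection is permanent, so $T(f)$ contains all extensions of its elements. As in the original paper, the sets $\{f: s\in T(f)\}$ are taken to be measurable.

## 4. Properties of Empirical Tests

A theory $f$ assigns probabilities to histories by
$$P^f(\emptyset)=1,\qquad P^f(s1)=P^f(s)f(s),\qquad P^f(s0)=P^f(s)(1-f(s)).$$
Call $s\in T(f)$ a *first rejection* if no proper initial segment of $s$ lies in $T(f)$. The probability that $f$ is ever rejected, when $f$ generates the data, is
$$P^f(T(f))=\sum_{s\text{ a first rejection}}P^f(s). \tag{4.1}$$

**Definition 1.** *A test $T$ does not reject the data-generating process with probability $1-\varepsilon$ if $P^f(T(f))\le\varepsilon$ for all $f\in F$.*

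**Definition 2.** *A test $T$ is future-independent if, whenever $f$ and $f'$ agree at all histories of length at most $m$, the sets $T(f)$ and $T(f')$ contain the same histories of length at most $m+1$.*

A test with both properties is called *regular*. For a probability distribution $\zeta$ on $F$, put $\zeta_T(s)=\zeta(\{f:s\in T(f)\})$.

**Definition 3.** *A test $T$ can be ignorantly passed with probability $1-\varepsilon$ if some $\zeta$ satisfies $\zeta_T(s)\le\varepsilon$ for all $s\in S_\infty$.*

## 5. Main Result

**Proposition 1 (Olszewski and Sandroni (2008)).** *Let $\varepsilon\in[0,1]$ and $\delta\in(0,1-\varepsilon]$. If a test $T$ is future-independent and does not reject the data-generating process with probability $1-\varepsilon$, then $T$ can be ignorantly passed with probability $1-\varepsilon-\delta$.*

Since rejection is permanent, $\varepsilon+\delta$ also bounds the probability that Bob is ever rejected along any given infinite path.

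### 5.1. Intuition of proposition 1

Suppose that Bob attaches weights to the finite histories. He can treat the weights as if they described the data-generating process, and announce the corresponding conditional probabilities. The test then rejects him on a small share of the weight. Rounding the forecasts to a fine grid barely affects this conclusion, because every history retains a fraction $1-\delta$ of its probability (lemma 1).

Bob does this repeatedly, putting weight on the histories that have rejected him too often. In the long run, no history rejects more than a fraction $\varepsilon+\delta$ of his list (lemma 2).

He would now like to pick uniformly from the infinite list. There is no such distribution, but the grid allows only finitely many forecast patterns up to any date. He can therefore give each pattern its limiting frequency along a subsequence. A future-independent test sees nothing but these patterns.

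### 5.2. Comparison with the original proof

The original approximation lemma compares two measures on all Borel sets of infinite paths, passing from cylinders to finite unions, to open sets, and then to general sets. Lemma 1 needs only a one-sided inequality at each finite history. Such inequalities multiply along a history and add over first rejections, so no further passage is required.

The original proof then uses the Riesz and Banach–Alaoglu theorems, a semicontinuity lemma, and Fan's theorem. In their place we have inequality (7.4) and a diagonal subsequence. The ideas of minimax and compactness are still present, but the instances that we need are proved directly in a few lines.

### 5.3. Remarks on the assumptions of proposition 1

Lemmas 1 and 2 do not use future-independence. Thus, for any test satisfying definition 1, a uniform draw from the first $k$ theories on the list is rejected at a history of length $t$ with probability at most $\varepsilon+\delta+2^t/\sqrt{k}$. This gives a finite-horizon result like that of Olszewski and Sandroni (2009a).

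The last step needs only that the verdict at each history be determined by finitely many forecasts. It therefore covers tests that look a finite distance ahead, as the original proof does. Some restriction is necessary, by the examples of Dekel and Feinberg (2006) and Olszewski and Sandroni (2009b).

The choice of a subsequence is not constructive. This is to be expected, since Hu and Shmaya (2013) exhibit a computable regular test that no computable strategy manipulates.

## 6. Conclusion

The two properties of a regular test play separate roles. Accepting the truth gives Bob a list of theories that each history rejects with small asymptotic frequency. Future-independence lets him replace that list by a single random draw.

## 7. Proofs

Let $T$, $\varepsilon$, and $\delta$ be as in proposition 1, and put $c=\varepsilon+\delta\le1$. Fix positive integers $n_0,n_1,\dots$ with $\sum_t 1/n_t\le\delta$. Call $f$ a *grid theory* if $f(s)$ is a multiple of $1/n_{|s|}$ for every $s$.

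**Lemma 1.** *For every summable $y:S_\infty\to[0,\infty)$ there is a grid theory $f$ such that*
$$\sum_{s\in T(f)}y(s)\le c\sum_{s\in S_\infty}y(s).$$

**Proof:** The case $y=0$ is trivial, so assume that $y$ sums to $1$. Let $Y(s)$ be the total weight of the histories that begin with $s$, including $s$ itself. Then $Y(\emptyset)=1$ and $Y(s)\ge Y(s0)+Y(s1)$.

Given $s$, put $n=n_{|s|}$ and $p=Y(s1)/Y(s)$, with $p=0$ if $Y(s)=0$. Define
$$f(s)=\frac{\lceil (n-1)p\rceil}{n}.$$
Since $(n-1)p\le nf(s)\le(n-1)p+1$, we have
$$f(s)\ge\Big(1-\frac1n\Big)p\qquad\text{and}\qquad 1-f(s)\ge\Big(1-\frac1n\Big)(1-p). \tag{7.1}$$
Moreover, $pY(s)=Y(s1)$ and $(1-p)Y(s)\ge Y(s0)$. Induction on $|s|$ therefore gives
$$P^f(s)\ \ge\ Y(s)\prod_{t<|s|}\Big(1-\frac1{n_t}\Big)\ \ge\ (1-\delta)Y(s). \tag{7.2}$$

Let $r=\sum_{s\in T(f)}y(s)$. Every element of $T(f)$ begins with a first rejection. Summing (7.2) over first rejections and using (4.1), we get $(1-\delta)r\le P^f(T(f))\le\varepsilon$. Hence $r\le\varepsilon+\delta r\le c$. ■

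**Lemma 2.** *There are grid theories $f_1,f_2,\dots$ such that, for every $s\in S_\infty$ and $k\ge1$,*
$$\#\{j\le k: s\in T(f_j)\}\le ck+2^{|s|}\sqrt{k}. \tag{7.3}$$

**Proof:** Put $w(s)=4^{-|s|}$, so that $w$ sums to $1$ over $S_\infty$. Start with the scores $x_0(s)=0$. Given a bounded function $x_{k-1}\ge0$, let $f_k$ be the theory that lemma 1 provides for $y=w\,x_{k-1}$, and set
$$v_k(s)=\mathbf 1\{s\in T(f_k)\}-c,\qquad x_k(s)=\max\{0,\ x_{k-1}(s)+v_k(s)\}.$$
As $|v_k|\le1$, the function $x_k$ is again bounded.

Lemma 1 says that $\sum_s w\,x_{k-1}v_k\le0$. Consequently,
$$\sum_s w\,x_k^2\ \le\ \sum_s w\,(x_{k-1}+v_k)^2\ \le\ \sum_s w\,x_{k-1}^2+1. \tag{7.4}$$
Thus $w(s)x_k(s)^2\le k$, that is, $x_k(s)\le2^{|s|}\sqrt k$. Since $x_k(s)\ge v_1(s)+\dots+v_k(s)$, inequality (7.3) follows. ■

### 7.1. Proof of Proposition 1

The *$m$-table* of a grid theory is its restriction to histories of length at most $m$. For each $m$ there are finitely many $m$-tables. Let $q_k(a)$ be the fraction of the theories $f_1,\dots,f_k$ from lemma 2 that have table $a$. There are countably many tables in all, so a diagonal argument gives a subsequence $(k_i)$ along which $q_{k_i}(a)$ converges, say to $q(a)$, for every table $a$.

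Finite sums pass to the limit. Hence $q$ sums to $1$ over the $0$-tables, and for each $m$-table $a$, the number $q(a)$ is the sum of $q(b)$ over the $(m+1)$-tables $b$ that extend $a$. We can therefore split $[0,1)$ into half-open intervals of lengths $q(a)$, one for each $0$-table, split each of these among the $1$-tables extending it, and so on.

Each $u\in[0,1)$ now selects a nested sequence of tables, and hence a grid theory. Every forecast of this theory is a step function of $u$, so the theory depends measurably on $u$. Let $\zeta$ be its distribution when $u$ is uniform. Under $\zeta$, table $a$ has probability $q(a)$.

Fix $s\in S_\infty$ and put $m=|s|-1$. By future-independence, whether a grid theory is rejected at $s$ depends only on its $m$-table. Let $A$ be the finite set of $m$-tables that are rejected at $s$. By (7.3),
$$\zeta_T(s)=\sum_{a\in A}q(a)=\lim_{i\to\infty}\frac{\#\{j\le k_i:s\in T(f_j)\}}{k_i}\le c=\varepsilon+\delta.\qquad\blacksquare$$

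**Remark 1.** The same proof works with any finite number $d$ of outcomes. Choose $\sum_t d/n_t\le\delta$ and $w(s)=(2d)^{-|s|}$. In lemma 1, round $(1-d/n)\,Y(si)/Y(s)$ up to a multiple of $1/n$ for each outcome $i$. These numbers sum to at most $1$, and the remainder can be given to any outcome. Then (7.2) holds with $d/n_t$ in place of $1/n_t$, and (7.3) holds with $(2d)^{|s|/2}$ in place of $2^{|s|}$.

## References

[1] Blackwell, D. (1956) "An Analog of the Minimax Theorem for Vector Payoffs," *Pacific Journal of Mathematics*, **6**, 1–8.

[2] Dekel, E. and Y. Feinberg (2006) "Non-Bayesian Testing of a Stochastic Prediction," *Review of Economic Studies*, **73**, 893–906.

[3] Fan, K. (1953) "Minimax Theorems," *Proceedings of the National Academy of Sciences U.S.A.*, **39**, 42–47.

[4] Foster, D. (1999) "A Proof of Calibration via Blackwell's Approachability Theorem," *Games and Economic Behavior*, **29**, 73–78.

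[5] Foster, D. and R. Vohra (1998) "Asymptotic Calibration," *Biometrika*, **85**, 379–390.

[6] Freund, Y. and R. Schapire (1999) "Adaptive Game Playing Using Multiplicative Weights," *Games and Economic Behavior*, **29**, 79–103.

[7] Hart, S. and A. Mas-Colell (2000) "A Simple Adaptive Procedure Leading to Correlated Equilibrium," *Econometrica*, **68**, 1127–1150.

[8] Hu, T. W. and E. Shmaya (2013) "Expressible Inspections," *Theoretical Economics*, **8**, 263–280.

[9] Lehrer, E. (2001) "Any Inspection Is Manipulable," *Econometrica*, **69**, 1333–1347.

[10] Olszewski, W. and A. Sandroni (2008) "Manipulability of Future-Independent Tests," *Econometrica*, **76**, 1437–1466. Our comparisons refer to the version of April 18, 2008.

[11] Olszewski, W. and A. Sandroni (2009a) "Strategic Manipulation of Empirical Tests," *Mathematics of Operations Research*, **34**, 57–70.

[12] Olszewski, W. and A. Sandroni (2009b) "A Nonmanipulable Test," *Annals of Statistics*, **37**, 1013–1039.

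[13] Sandroni, A. (2003) "The Reproducible Properties of Correct Forecasts," *International Journal of Game Theory*, **32**, 151–159.

[14] Shmaya, E. (2008) "Many Inspections Are Manipulable," *Theoretical Economics*, **3**, 367–382.

[15] Tammelin, O. (2014) "Solving Large Imperfect Information Games Using CFR+," arXiv:1407.5042.

[16] Vovk, V. and G. Shafer (2005) "Good Randomized Sequential Probability Forecasting Is Always Possible," *Journal of the Royal Statistical Society Series B*, **67**, 747–763.

[17] Zvonkin, A. and L. Levin (1970) "The Complexity of Finite Objects and the Development of the Concepts of Information and Randomness by Means of the Theory of Algorithms," *Russian Mathematical Surveys*, **25**(6), 83–124.
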